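# The Limits of Round-Robin Greedy for Capacity Constrained Influence Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Capacity constrained influence maximization (CIM) selects $k$ friends for each of $d$ initial adopters so as to maximize the resulting spread. Zhang et al. introduced the problem, let the adopters choose greedily in turns (RR-Greedy), and proved the worst-case ratio $1/2$. We determine how far this ratio can be raised, given exact spread values. The answer is governed by
$$\rho_k=1-\Big(\frac{k}{k+1}\Big)^k=1-\frac1e-\frac{1}{2ek}+O(k^{-2}).$$
First, for every $k\ge1$ and $d\ge2$, we compute the exact worst-case ratio of RR-Greedy with a fixed order of turns. It equals $\rho_k$ when $d>k$ and is strictly larger otherwise. Second, we consider all deterministic algorithms that add seeds irrevocably and evaluate only subsets of their current seeds plus one candidate. None of them guarantees more than $\rho_k+2/d$, so RR-Greedy is optimal among them when $d$ is unrestricted. Third, for $d\ge k^{1/3}$, we build one instance on which RR-Greedy obtains at most $\rho_k+O(k^{-4/3})$ of the optimum, however the adopters are reordered in each round. Shuffling therefore recovers only a vanishing fraction of the gap to $1-1/e$ as $k$ grows. All hard instances are directed graphs under the Independent Cascade model.

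## 1 INTRODUCTION

Given a social network, a diffusion model, a set of $d$ *active participants* (APs) and a capacity $k$, the CIM problem [16] asks for at most $k$ friends of each AP whose joint spread is maximum. It models promotions in online games, where a player can invite only a few friends. Zhang et al. [16] propose two greedy solutions. MG-Greedy always adds the best feasible AP–seed pair. RR-Greedy proceeds in $k$ rounds, and in each round every AP adds its own best friend. Both are shown to be $1/2$-approximate. For RR-Greedy, a curvature bound raises this to between $0.504$ and $0.518$ on the dataset where it is measured. RR-Greedy is also the selection routine of the deployed algorithm RR-OPIM+.

However, the ratio $1/2$ ignores the capacity, which ranges from 2 to 40 in [16]. It is known that $1-1/e-\epsilon$ is attainable by algorithms that maintain fractional solutions or revise earlier choices [4, 6, 11]. It is also known that serving the parts of a partition matroid in rounds can beat $1/2$ [7]. This leaves three questions. What exactly does RR-Greedy guarantee? Can another way of using the same marginal gains guarantee more? Does it help to change the order of the APs between rounds?

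We answer these questions with hard instances that match a simple guarantee $\rho_k$, whose values appear in Table 1. The instances exploit one weakness. A seed chosen for one AP can use up the audience of another AP just before that AP moves. A fixed order lets us arrange this along a cycle. An adaptive algorithm requires an adversary that hides the optimal seeds. For arbitrary reorderings we must fix the whole graph first, and this requires a layered construction.

**Table 1: The ratio $\rho_k$, which tends to $1-1/e\approx0.632$.**

| $k$ | 1 | 2 | 3 | 5 | 10 | 20 | 40 |
|---|---|---|---|---|---|---|---|
| $\rho_k$ | 0.500 | 0.556 | 0.578 | 0.598 | 0.614 | 0.623 | 0.628 |

In summary, our contributions are as follows. All of them assume exact spread values.

- We find the exact worst-case ratio of fixed-order RR-Greedy for all $k\ge1$ and $d\ge2$. (Section 3)
- We prove that no deterministic incremental algorithm (Definition 2.1) guarantees more than $\rho_k+2/d$, whatever its running time. (Section 4)
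- For $d\ge k^{1/3}$, we give one instance that holds RR-Greedy to $\rho_k+O(k^{-4/3})$ under all choices of the $k$ round orders. (Section 5)

## 2 PRELIMINARIES

### 2.1 CIM and Its Greedy Solutions

Let $A$ be the set of APs, with $|A|=d$. Each $u\in A$ has a set $C_u$ of *candidates*, namely its out-neighbors outside $A$. A solution $S$ contains at most $k$ candidates of each AP, called *seeds*. As in [16], a friend of several APs is treated as a separate AP–seed pair for each of them.

The spread $\sigma(S)$ is the expected number of users activated by $S$ in the graph without $A$. It is non-decreasing and submodular under the Independent Cascade (IC) and Linear Threshold (LT) models [13], and $\sigma(\emptyset)=0$. We write $\sigma(v|S)=\sigma(S\cup\{v\})-\sigma(S)$ for the *gain* of $v$, and $S^*$ for an optimal solution.

In a *greedy step* of $u$, an unselected candidate of $u$ with the largest gain is added. RR-Greedy runs $k$ rounds, each containing one greedy step of every AP. When proving guarantees, we pad each $C_u$ with candidates of gain zero, so that no AP runs out. Our guarantees use only the three properties of $\sigma$ above. They therefore also apply to the reverse-reachable (RR) set coverage that RR-OPIM+ maximizes.

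*Definition 2.1 (Incremental Algorithm).* An incremental algorithm knows $A$, $k$ and the sets $C_u$. It starts with $S=\emptyset$, adds one feasible seed at a time, never removes a seed, and outputs $S$. It accesses the spread only by querying $\sigma(T\cup\{v\})$, where $T$ is a subset of the current $S$ and $v$ is a candidate. Its time and number of queries are unrestricted.

This class contains MG-Greedy, RR-Greedy, and their lazy and threshold variants. Its members may choose the next AP adaptively, and they need not take the largest gain.

### 2.2 Tools for Hard Instances

**Coverage instances.** In a *coverage instance*, each of finitely many candidates is a subset of a space with a finite measure $\mu$, called *weight*. The value of a solution is the weight of its union.

A *plan* is a finite rooted tree in which each non-root node $x$ carries its own candidate $e(x)$, belonging to an AP $u(x)$. We require two properties. Siblings have different APs. Moreover, once the candidates at the proper ancestors of $x$ are selected, $e(x)$ has the largest gain among the candidates of $u(x)$, possibly with ties. The next lemma turns a plan into a graph and removes the ties. All proofs are in Appendix A.

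**LEMMA 2.2.** *Given a coverage instance, a plan and $\epsilon>0$, there are a CIM instance under IC, with the same APs and candidates, and a scale $L>0$, such that:*

*(i) for every solution $S$, $\sigma(S)/L$ is within $\epsilon$ of the coverage value of $S$;*

*(ii) once the candidates at the proper ancestors of $x$ are selected, $e(x)$ is the unique best unselected candidate of $u(x)$.*

**Pools.** Our instances give each AP $v$ a *pool* $\Omega_v$. The pools are disjoint, and the optimum covers each pool with $k$ candidates called *rows*. Let $W_v$ be the currently uncovered weight of $\Omega_v$.

Consider a step of an AP $u$ that has $j$ seeds beforehand. A point newly covered in this step is

- *good* if it lies in the pool of an AP $v\ne u$ with at most $j$ seeds;
- *near* if it lies in the pool of an AP with exactly $j+1$ seeds after the step, such as $u$ itself;
- *bad* otherwise.

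**LEMMA 2.3.** *Let the pools have total weight $W$. Suppose that every step of every AP $u$ newly covers weight exactly $W_u/k$, where $W_u$ is measured just before the step. Then the final covered weight is at most*
$$\rho_kW+W_{\rm near}/k+W_{\rm bad},$$
*where $W_{\rm near}$ and $W_{\rm bad}$ are the total weights of near and bad points.*

## 3 THE EXACT RATIO OF RR-GREEDY

### 3.1 Main Idea

Suppose that the APs move in the same order $u_1,\dots,u_d$ in every round, with $d\ge2$. Any $d$ consecutive steps involve each AP once, so their gains bound the remaining gains of all optimal seeds. Reading these inequalities backwards from the last step leads to the sequence
$$s_0=\dots=s_{d-1}=1,\qquad s_j=s_{j-d}+\frac{s_{j-d+1}}{k}\quad(j\ge d).\tag{1}$$

**THEOREM 3.1.** *Let $k\ge1$, $d\ge2$ and $\rho(k,d)=1-1/s_{dk}$.*

*(i) With a fixed order, RR-Greedy returns $S$ with $\sigma(S)\ge\rho(k,d)\,\sigma(S^*)$.*

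*(ii) For every $\epsilon>0$, there is an instance under IC on which it returns $S$ with $\sigma(S)\le(\rho(k,d)+\epsilon)\,\sigma(S^*)$, however ties are broken.*

*(iii) $\rho(k,d)\ge\rho_k$, with equality if and only if $d>k$.*

Hence the ratio $1/2$ is tight for $k=1$ and for no other capacity.

### 3.2 The Tight Instance

Let $N=dk$ and $g_i=s_{N-i+1}-s_{N-i}$ for $1\le i\le N$. We create disjoint blocks $X_1,\dots,X_N$, where $X_i$ has weight $g_i$ and lies in the pool of the AP that follows, cyclically, the AP of step $i$. One more block of weight 1 lies in the pool of $u_1$.

Each pool is split into $k$ rows, each holding a $1/k$ share of every block in the pool. The candidates of an AP are its own rows and the blocks $X_i$ of the steps $i$ at which it moves. We show that selecting $X_1,\dots,X_N$ in order is a greedy run.

For example, let $k=d=2$. After scaling by 8, the gains are $5,2,4,0$ and the optimum is 19. Thus $\rho(2,2)=11/19$, whereas $\rho(2,d)=5/9$ for all $d\ge3$.

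### 3.3 Changing Orders and Unequal Capacities

The guarantee $\rho_k$ survives when the order changes between rounds. It even survives when the APs have different capacities.

**PROPOSITION 3.2.** *Let each AP $u$ have capacity $k_u\ge k$ and make its $j$-th greedy step at time $(j-1)/k_u$, with simultaneous steps in any order. Then the output satisfies $\sigma(S)\ge\rho_k\,\sigma(S^*)$.*

When all capacities equal $k$, this is RR-Greedy with an arbitrary order in each round.

## 4 INCREMENTAL ALGORITHMS

### 4.1 Main Idea

An incremental algorithm sees how a candidate overlaps the seeds already selected, but not how two unselected candidates overlap. An adversary can therefore present every candidate as a row of its AP's pool. When a candidate is selected, the adversary declares that its uncovered part lies in the pools of APs that have been served no more often. Such points are good, so Lemma 2.3 applies.

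**THEOREM 4.1.** *For all $k,d\ge1$ and every deterministic incremental algorithm, there is a CIM instance under IC, with $d$ APs and $O(d^2k^2)$ users, on which the output satisfies*
$$\sigma(S)\le(\rho_k+2/d)\,\sigma(S^*).$$

**COROLLARY 4.2.** *For every $k$, the best ratio that a deterministic incremental algorithm can guarantee for all $d$ is exactly $\rho_k$, and RR-Greedy attains it.*

### 4.2 The Adversary

Let $N=dk$. Each pool is an array of users with $k$ rows and $N$ columns. Each AP has $k+1$ candidates *attached* to each row of its pool. There is also a *reserve* of $kN+dk^2$ users outside the pools. Every candidate will have exactly $N$ out-neighbors, and all edges have probability 1.

Pool users are covered only in whole columns. Let $w_v$ be the number of uncovered columns of $\Omega_v$, so that $W_v=kw_v$. Queries are answered as if each unselected candidate pointed to exactly its row.

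Suppose that the algorithm selects a candidate $e$ of $u$, attached to row $R$, and that $u$ has $j$ seeds so far. The adversary forms a set $B$ of $w_u$ uncovered users in two stages.

1. It takes $\lfloor w_u/k\rfloor$ uncovered columns from pools of APs $v\ne u$ with at most $j$ seeds. If there are fewer such columns, it takes them all, and we call the step *short*.
2. It completes $B$ with unused reserve users.

The out-neighbors of $e$ are declared to be $B$ and the $N-w_u$ covered users of $R$. At the end, each unselected candidate receives its whole row.

The adversary can reveal more than Definition 2.1 allows. The in-neighbors of a user are fixed as soon as it is covered, so they may be shown to the algorithm. Theorem 4.1 thus also applies to selection routines that read the RR sets they have already covered.

## 5 REORDERING THE ROUNDS

### 5.1 Main Idea

The preceding instances are tailored to one deterministic algorithm, so one may hope to escape them by shuffling. For $k=1$ this works, since a random order achieves $0.5096>\rho_1$ [5]. For large $k$, it affects only lower-order terms.

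**THEOREM 5.1.** *There is an absolute constant $c$ with the following property. For all $k\ge1$ and $d\ge k^{1/3}$, there is a CIM instance under IC on which RR-Greedy returns $S$ with*
$$\sigma(S)\le\big(\rho_k+c\,k^{-4/3}\big)\,\sigma(S^*)$$
*for every choice of the $k$ round orders and every way of breaking ties.*

The orders may be random, adaptive, or chosen with full knowledge of the graph. Together with Proposition 3.2, the theorem shows that every rule for ordering the rounds has worst-case ratio $1-1/e-(1+o(1))/(2ek)$ as $k\to\infty$.

The difficulty is that one graph must contain a harmful candidate for every history. A candidate meant for one history must not offer a large gain in another. We solve this by cutting the pools into layers that are consumed one at a time. A candidate meant for an exhausted layer is no better than a row, and neither is a candidate meant for a later layer. Within a layer, there is enough room to direct almost all the damage at APs that have yet to move in the current round.

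### 5.2 Detailed Construction

We may assume that $k$ is large, since $c$ absorbs the other cases. Let $H=\lceil k^{1/3}\rceil$ and $h=1/H$, with $h\le1/20$ and $hk\ge4$.

**Pools and layers.** Each pool is a copy of $(0,1]\times[k]^{k+1}$ with the uniform probability measure. Its points are written $(z;c_0,c_1,\dots,c_k)$. The rows are the sets $\{c_0=j\}$, so the optimum is $d$. *Layer $p$* consists of the points of all pools with $(p-1)h<z\le ph$. Let
$$\lambda_p=(1-ph)/k .$$

**Decoys.** For a round $t$ and $\zeta\in(0,1]$, the *strip* $Q(u,t,\zeta)$ is the subset $\{z\le\zeta,\ c_t=1\}$ of $\Omega_u$. A *decoy* of $u$ is a set $Q(u,t,\zeta)\cup B$ such that
$$\mu(B)=(1-\zeta)/k\quad\text{and}\quad B\subseteq\{z\le h\lfloor\zeta/h\rfloor\}.\tag{2}$$
The set $B$ may meet any pools.

**The plan.** The tree has one node for every prefix of every sequence of $k$ round orders. Along each path we keep a *current layer* $p$, initially 1. Let $m_v$ be the uncovered weight of $\Omega_v$ in layer $p$.

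Suppose that $u$ moves in round $t$. Call an AP *waiting* if it differs from $u$ and has not yet moved in this round. Let $\beta$ be the uncovered weight of layer $p$ outside $Q(u,t,ph)$. We first cover the strip and then form $B$ from points that are still uncovered.

- *Regular step ($\beta>\lambda_p$).* Set $\zeta=ph$. Collect weight $\lambda_p$ from layer $p$ continuously, always from the waiting APs with the largest $m_v$. If no waiting AP has $m_v>0$, collect the rest in the same way from all APs. In that case the step is *late*.
- *Closing step ($\beta\le\lambda_p$).* Set $\zeta=\min\{(p+1)h,\ 1-k\beta\}$. Let $B$ consist of the rest of layer $p$, together with weight $(1-\zeta)/k-\beta$ from layer $p+1$. Then increase $p$ by one.

In every pool, $B$ takes *all* remaining points over some finite union of $z$-intervals. Any required weight can be obtained in this way, by continuity. The candidates of $u$ are its rows and the decoys at its nodes of the tree.

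**LEMMA 5.2.** *The construction is well defined, and $ph\le3/4$ throughout. At each node of $u$, the constructed set is a decoy of gain exactly $W_u/k$, and no candidate of $u$ has a larger gain.*

**LEMMA 5.3.** *If $d\ge k^{1/3}$, every path of the plan contains $O(dk^{2/3})$ late steps.*

**Putting it together.** Points in the pools of waiting APs are good, and all other points are near. By Lemma 5.3, the near points have weight only $O(dk^{-1/3})$. Lemma 2.3 discounts them by a further factor $k$, which gives Theorem 5.1.

## 6 ADDITIONAL RELATED WORKS

The ratio $1/2$ for greedy selection under a matroid goes back to Fisher et al. [10]. The work closest to ours is the appendix of Chen et al. [7]. It shows that the standard greedy algorithm, which is MG-Greedy here, cannot beat $1/2$ on partition matroids. It then proposes Block-Greedy, which serves the parts in rounds in proportion to their capacities. The idea that proportional rounds help is therefore theirs. Furthermore, the proof of Proposition 3.2 follows standard analyses of continuous greedy and its discretizations [2, 6], and a related use of rounds appears in [15]. Our contribution lies in the exact ratio for each $d$ and in the matching impossibility results, which we have not found in earlier work.

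The constant $\rho_k$ is also the optimal deterministic competitive ratio for online $k$-matching, due to Kalyanasundaram and Pruhs [12]. Our adversary resembles theirs in discriminating by the number of times each party has been served. In Section 4, however, there is no arrival order: the algorithm sees all gains and decides who moves. Incremental algorithms are in the spirit of priority algorithms [3]. Other restrictions on oracle access have been studied under a cardinality constraint [8, 14].

Buchbinder et al. [5] show that random-order greedy with $k=1$ has a ratio between $0.5096$ and $19/33$. Theorem 5.1 concerns large $k$ and all orders at once. The exponential potential in the proof of Lemma 5.3 is a standard device from online load balancing [1].

Outside the incremental class, $1-1/e-\epsilon$ is attainable for any matroid [6], even deterministically [4], and Huang et al. [11] give scalable algorithms for influence maximization with this ratio. Beating $1-1/e$ by a constant is NP-hard already for maximum coverage [9].

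## 7 CONCLUSIONS

The worst-case ratio of fixed-order RR-Greedy is exactly $\rho_k$ once there are more than $k$ APs. No deterministic incremental algorithm improves on this for all $d$, and reordering the rounds improves it by at most $O(k^{-4/3})$. Our hard instances are directed and use IC, and the one in Section 5 has at least exponentially many candidates. We leave open whether the same limits hold under LT, and whether a randomized incremental algorithm that is not a reordering of RR-Greedy can reduce the leading loss $1/(2ek)$.

## REFERENCES

[1] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *JACM*, 1997.

[2] A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. *SODA*, 2014.

[3] A. Borodin, M. N. Nielsen, and C. Rackoff. (Incremental) priority algorithms. *Algorithmica*, 2003.

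[4] N. Buchbinder and M. Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. *FOCS*, 2024.

[5] N. Buchbinder, M. Feldman, Y. Filmus, and M. Garg. Online submodular maximization: Beating 1/2 made simple. arXiv:1807.05529.

[6] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

[7] W. Chen, Y. Chen, and V. G. Crawford. Bicriteria algorithms for submodular cover with partition and fairness constraints. arXiv:2601.11755.

[8] A. Downie, B. Gharesifard, and S. L. Smith. Submodular maximization with limited function access. arXiv:2201.00724.

[9] U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.

[10] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Math. Programming Study*, 1978.

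[11] Y. Huang, S. Zhang, L. V. S. Lakshmanan, W. Lin, X. Xiao, and B. Tang. Efficient and effective algorithms for a family of influence maximization problems with a matroid constraint. *PVLDB*, 2024.

[12] B. Kalyanasundaram and K. R. Pruhs. An optimal deterministic algorithm for online b-matching. *Theoret. Comput. Sci.*, 2000.

[13] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[14] R.-M. Neagu, S. Pemmaraju, and B. Adhikari. Unified weakly modular function guarantees. arXiv:2612.22912.

[15] M. Streeter, D. Golovin, and A. Krause. Online learning of assignments. *NIPS*, 2009.

[16] S. Zhang, Y. Huang, J. Sun, W. Lin, X. Xiao, and B. Tang. Capacity constrained influence maximization in social networks. *KDD*, 2023. arXiv:2306.01782.

## A APPENDIX

### A.1 Proofs for Section 2

**Proof of Lemma 2.2.** Let the tree have $M$ nodes, and let $\eta>0$ be small. Call two nodes incomparable if neither is an ancestor of the other. For each incomparable pair $x,y$, add a new point of weight $\eta$ to both $e(x)$ and $e(y)$. Then add a private point to each $e(x)$, so that the total weight added to $e(x)$ is
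$$\eta\,(M-\mathrm{depth}(x)/M).$$
The private weight is positive, because at most $M-2$ nodes are incomparable with $x$.

Let $x'$ be the parent of $x$, and suppose that the candidates on the path from the root to $x'$ are selected. Then $e(x)$ retains all its added weight, which exceeds $\eta(M-1)$. Any other unselected candidate of $u(x)$ falls into one of three cases.

- It is not in the tree. Then it has no added weight.
- It is at a descendant $y$ of $x'$. Siblings have different APs, so $y$ is deeper than $x$ and has less added weight.
- It is at a node incomparable with $x'$. Then it shares a point with $e(x')$ and retains added weight at most $\eta(M-1)$.

Since $e(x)$ had the largest gain originally, it now has the strictly largest gain.

The candidates partition the space into finitely many atoms. Replace an atom of weight $w$ by $\lfloor Lw\rfloor$ users. Make each candidate a further user, with an edge from its AP and edges of probability 1 to the users of its atoms. The spread of a set of candidates is then $L$ times its coverage value, up to an error bounded independently of $L$. Taking $\eta$ small and then $L$ large proves both claims. □

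**Proof of Lemma 2.3.** For $0\le j\le k$, let $a_j=1-(k/(k+1))^{k-j}$. This sequence decreases from $a_0=\rho_k$ to $a_k=0$, and
$$a_j-a_{j+1}=(1-a_j)/k .$$
Let $x_v$ be the number of seeds of $v$, and let $\Phi=\sum_v a_{x_v}W_v$. Initially $\Phi=\rho_kW$, and $\Phi\ge0$ always.

Consider a step of $u$ with $x_u=j$ and gain $g=W_u/k$. First increase $x_u$, which lowers $\Phi$ by $(1-a_j)g$. Then cover the new points. This lowers $\Phi$ by $\int a(\omega)\,d\mu$, taken over these points, where $a(\omega)=a_{x_v}$ for $\omega\in\Omega_v$ (with the updated counts) and $a(\omega)=0$ outside the pools. Hence
$$g-(\text{decrease of }\Phi)=\int\big(a_j-a(\omega)\big)\,d\mu .$$
The integrand is at most 0 on good points, at most $1/k$ on near points, and at most 1 on bad points. Summing over all steps proves the lemma. □

### A.2 Proofs for Section 3

**Proof of Theorem 3.1.** *(i)* Let $N=dk$, let $S_i$ be the solution after $i$ steps, and let $r_i=\sigma(S^*)-\sigma(S_i)$. Fix $i$ with $d\le i\le N$. Each AP $u$ moves at exactly one step $j\in\{i-d+1,\dots,i\}$. Since $S_{j-1}\subseteq S_{i-1}$, each optimal seed $o$ of $u$ satisfies
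$$\sigma(o|S_{i-1})\le\sigma(o|S_{j-1})\le r_{j-1}-r_j .$$
Each AP has at most $k$ optimal seeds. By monotonicity and submodularity,
$$r_{i-1}\le\sum_{o\in S^*}\sigma(o|S_{i-1})\le k\,(r_{i-d}-r_i),$$
that is,
$$r_{i-d}\ge r_i+r_{i-1}/k.\tag{3}$$

We claim that $r_{N-j}\ge s_jr_N$ for $0\le j\le N$. For $j<d$, this holds because $r_i$ is non-increasing. For $j\ge d$, it follows by induction from (1) and from (3) with $i=N-j+d$. Taking $j=N$ gives $r_N\le\sigma(S^*)/s_N$.

*(ii)* Consider the instance of Section 3.2. By (1),
$$g_{N-d+1}=1/k,\qquad g_{N-d+2}=\dots=g_N=0,$$
and
$$g_i=g_{i+d}+g_{i+d-1}/k\qquad(1\le i\le N-d).\tag{4}$$
In particular, $g_i\ge g_{i+d}\ge0$.

Suppose that $X_1,\dots,X_{i-1}$ are selected, and let $V_i$ be the uncovered weight in the pool of the AP of step $i$. The uncovered blocks of this pool are $X_{i+d-1},X_{i+2d-1},\dots$, together with the extra block if the AP is $u_1$. We show by backward induction that $V_i=kg_i$.

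In the last round, $V_i=1$ for $u_1$ because $g_N=0$, and $V_i=0$ for the other APs. This agrees with $kg_i$. For $i\le N-d$, Eq. (4) gives
$$V_i=g_{i+d-1}+V_{i+d}=g_{i+d-1}+kg_{i+d}=kg_i .$$

Thus each row of the moving AP has gain $g_i$, and its later blocks have gain at most $g_i$. The path $X_1,\dots,X_N$ is therefore a plan. It covers weight $\sum_ig_i=s_N-1$, while the rows cover weight $s_N$. Lemma 2.2 completes the proof of (ii).

*(iii)* Applying (1) to every term $t$ times gives
$$s_j=\sum_{l=0}^t\binom tl k^{-l}s_{j-td+l}\qquad(j\ge td).$$
With $t=k$ and $j=dk$, we obtain
$$s_{dk}=\sum_{l=0}^k\binom klk^{-l}s_l .$$
We have $s_l=1$ for $l<d$ and $s_l>1$ for $l\ge d$. Hence $s_{dk}\ge(1+1/k)^k$, with equality exactly when $k<d$. □

**Proof of Proposition 3.2.** For $\tau\in[0,1)$, let $S(\tau)$ contain the seeds chosen at times up to and including $\tau$. Let $g_u(\tau)$ be the gain of the latest such step of $u$. As in the preceding proof,
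$$\sigma(S^*)\le\sigma(S(\tau))+\sum_uk_u\,g_u(\tau).$$
Let $\alpha=k\ln(1+1/k)$. Multiply this inequality by $\alpha e^{\alpha(\tau-1)}$ and integrate over $[0,1)$. The left side becomes $(1-e^{-\alpha})\sigma(S^*)=\rho_k\sigma(S^*)$.

On the right side, the gain of a step of $u$ at time $y$ appears in $\sigma(S(\tau))$ for $\tau\ge y$. It also appears as $g_u(\tau)$ for $y\le\tau<y+1/k_u$. Its total coefficient is therefore
$$1-e^{\alpha(y-1)}+k_u\,e^{\alpha(y-1)}\big(e^{\alpha/k_u}-1\big).$$
Since $(1+1/k)^k\le(1+1/k_u)^{k_u}$, we have $e^{\alpha/k_u}\le1+1/k_u$, so the coefficient is at most 1. The right side is thus at most $\sigma(S)$. □

### A.3 Proofs for Section 4

**Proof of Theorem 4.1.** *Reserve usage.* Consider a short step of an AP with $j$ seeds beforehand. After it, every AP with at most $j$ seeds has a fully covered pool. This remains true, because seed counts only increase. Any later step of an AP with $j$ seeds therefore has $w_u=0$ and is not short.

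Hence there are at most $k$ short steps, each using at most $N$ reserve users. Every other step uses at most $k-1$. The total is at most $kN+dk(k-1)$, so the reserve suffices.

*Consistency.* Let $\Gamma(\cdot)$ denote out-neighbors in the final graph. Consider a query $\sigma(T\cup\{v\})$. If $v$ was already selected, all relevant edges had been declared, and the answer was correct.

Otherwise, let $R$ be the row of $v$, and let $K\supseteq\Gamma(T)$ be the set of pool and reserve users covered at the time of the query. If $v$ is never selected, then $\Gamma(v)=R$. If it is selected later, then $\Gamma(v)$ consists of the part of $R$ covered by that time and a set $B$ disjoint from $K$. In both cases, $|\Gamma(v)|=N$ and $\Gamma(v)\cap K=R\cap K$. Therefore
$$\sigma(T\cup\{v\})=|T|+1+|\Gamma(T)|+N-|\Gamma(T)\cap R|,$$
which is the answer that was given. The algorithm is deterministic, so it makes the same choices on the final graph.

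*The ratio.* Every row has $k+1$ attached candidates, and at most $k$ of them are selected. Choosing one unselected candidate per row covers all pools, so $\sigma(S^*)\ge dkN$.

Each step of $u$ covers exactly $w_u=W_u/k$ new pool and reserve users. The pool users are good, and the reserve users are bad. Applying Lemma 2.3 and counting the at most $dk$ seeds themselves, we get
$$\sigma(S)\le\rho_k\,dkN+kN+dk(k-1)+dk=\rho_k\,dkN+2kN,$$
where we used $N=dk$. Dividing by $dkN$ proves the bound. The graph has $d+dk(k+1)+dkN+kN+dk^2=O(d^2k^2)$ users. □

**Proof of Corollary 4.2.** Let $d\to\infty$ in Theorem 4.1, and apply Proposition 3.2. □

### A.4 Proofs for Section 5

**Proof of Lemma 5.2.** We proceed by induction along a path, maintaining two invariants.

- **(I1)** The layers below $p$ are fully covered, and the layers above $p$ are fully uncovered.
- **(I2)** For each pool $\Omega_v$ and each $z$, the uncovered points with first coordinate $z$ form either the empty set or the set $\{c_t\ne1\text{ for all }t\in J\}$. Here $J$ may depend on $z$ and contains only rounds in which $v$ has already moved.

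*No candidate gains more than $W_u/k$.* By (I2), every row of $u$ has gain exactly $W_u/k$. Also, the gain of any strip $Q(u,t',\zeta)$ is at most $1/k$ times the uncovered weight of $\Omega_u\cap\{z\le\zeta\}$. Equality holds if $u$ has not moved in round $t'$.

Now take any decoy of $u$, from any node of the tree. If its parameter satisfies $\zeta<ph$, then its set $B$ is already covered, by (2) and (I1). Its gain is then at most $W_u/k$. If $\zeta\ge ph$, then $\Omega_u\cap\{z>\zeta\}$ is fully uncovered, and the gain is at most
$$\frac{W_u-(1-\zeta)}{k}+\frac{1-\zeta}{k}=\frac{W_u}{k}.\tag{5}$$

*The process stays below depth $3/4$.* Let $F$ be the total covered weight. By (I1), $(p-1)h\le F/d\le ph$. Each step so far has gained
$$\frac{W_u}{k}\le\frac{1-(p-1)h}{k}\le\frac{1+h-F/d}{k},$$
with all quantities measured just before that step. Thus $1+h-F/d$ retains at least a $1-1/(dk)$ fraction of its value in each step. There are at most $dk$ steps, so for large $k$,
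$$F/d\le(1+h)\Big(1-\big(1-\tfrac1{dk}\big)^{dk}\Big)\le1.05\cdot0.64<0.7 .$$
It follows that $ph\le3/4$. In particular, layer $p+1$ exists.

*The next step is valid.* In a regular step, $\beta>\lambda_p$ provides enough weight in layer $p$, and (2) holds.

In a closing step, $\beta\le\lambda_p$ gives $\zeta\ge ph$, and $\zeta\le1-k\beta$ gives $(1-\zeta)/k-\beta\ge0$. The latter amount is positive only if $\zeta=(p+1)h$, so (2) holds. The amount is at most $1/k$. It is available, because layer $p+1$ retains weight at least $h(1-1/k)\ge1/k$ after the strip is covered.

In both cases, $\zeta\ge ph$, the strip uses a round in which $u$ has not yet moved, and $B$ is uncovered and disjoint from the strip. Hence the gain equals (5).

Finally, the strip adds $t$ to some of the sets $J$, and $B$ removes all remaining points at certain values of $z$. This preserves (I2). A regular step covers new points only in layer $p$. A closing step finishes layer $p$ and goes no further than layer $p+1$. This preserves (I1). □

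**Proof of Lemma 5.3.** Fix a path and a layer $p$ that becomes current on it. By Lemma 5.2, $1/(4k)\le\lambda_p\le\lambda_{p-1}\le1/k$.

Split the regular steps with current layer $p$ into *segments*, one for each round that they meet. Every segment except the first and the last is a full round. Such a round removes weight at least $d\lambda_p$ from a layer of weight $dh$. The number of segments therefore satisfies
$$n_p\le h/\lambda_p+2\le4hk+2.$$

Define
$$\xi=\sqrt{h/k},\qquad \theta=\lambda_{p-1}/\xi,\qquad\Psi=\sum_{v\in A}e^{-m_v/\xi}.$$
Then $1/(4\sqrt{hk})\le\theta\le1/\sqrt{hk}\le1/2$. Let $m_v^{(i)}$ and $\Psi_i$ be the values at the end of segment $i$, and let $\Psi_0$ be the value when layer $p$ becomes current. At that moment, at most one step has touched the layer, so $m_v\ge h-1/k$ for all $v$. Hence
$$\Psi_0\le d\,e^{-h/\xi}e^{1/\sqrt{hk}}\le2d\,e^{-h/\xi}.$$

*Late steps require empty pools.* Consider the first late step of segment $i$, if there is one. Every AP that moves later in that round has $m_v=0$, and so contributes 1 to $\Psi_i$. The segment therefore contains at most $1+\min\{d,\Psi_i\}$ late steps.

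*Growth of $\Psi$.* Removing weight from a pool with current value $m$ raises $\Psi$ at rate $e^{-m/\xi}/\xi$. Consider a step of $u$ in segment $i$. Its strip removes at most $h/k$ from $m_u$, and so raises $\Psi$ by at most
$$\frac{h}{k\xi}\,e^{-m_u^{(i)}/\xi}.$$

Let $v$ be the AP that moves next in this round, or the first AP of the round if $u$ is the last. While $B$ is collected, weight is always taken from pools whose current value is at least the current $m_v$. Indeed, it comes either from the largest pools overall, or from the largest waiting pools, in which case $v$ is waiting. Since $m_v$ never increases, collecting $B$ raises $\Psi$ by at most
$$\frac{\lambda_p}{\xi}\,e^{-m_v^{(i)}/\xi}.$$

Within a segment, each AP plays the role of $u$ at most once and the role of $v$ at most once. Since $\lambda_p+h/k=\lambda_{p-1}$, summing over the segment gives
$$\Psi_i-\Psi_{i-1}\le\theta\,\Psi_i .$$
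Now $(1-\theta)^{-1}\le e^{\theta+\theta^2}$ for $\theta\le1/2$, and $n_p\theta^2\le5$. With $i_0=h/\lambda_{p-1}$, so that $\theta i_0=h/\xi$, we obtain
$$\Psi_i\le(1-\theta)^{-i}\,\Psi_0\le2e^5d\,e^{\theta(i-i_0)}.$$

*Summation.* By the geometric series, the segments with $i\le i_0$ contribute $O(d/\theta)=O(d\sqrt{hk})$ to $\sum_i\min\{d,\Psi_i\}$. Each remaining segment contributes at most $d$, and their number is at most
$$\frac h{\lambda_p}-\frac h{\lambda_{p-1}}+3=\frac{h^2}{k\lambda_p\lambda_{p-1}}+3\le16h^2k+3 .$$
Since $h=\Theta(k^{-1/3})$, the layer contributes $O(dk^{1/3})$ in total.

There are at most $H=O(k^{1/3})$ layers, and at most $k+H$ segments over all layers. The number of late steps is therefore $O(dk^{2/3}+k)$, which is $O(dk^{2/3})$ when $d\ge k^{1/3}$. □

**Proof of Theorem 5.1.** By Lemma 5.2, the tree is a plan, and Lemma 2.3 applies along each of its paths with $W=d$.

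In round $t$, the moving AP has $t-1$ seeds beforehand. Waiting APs also have $t-1$ seeds, and all other APs have $t$ seeds after the step. Thus points in the pools of waiting APs are good, all other points are near, and no point is bad.

Near points have three sources.

- The strips of regular steps cover new weight at most $h/k$ each, and at most $dh$ in total.
- There are at most $H$ closing steps, each of gain at most $1/k$.
- By Lemma 5.3, there are $O(dk^{2/3})$ late steps, each of gain at most $1/k$.

Hence $W_{\rm near}=O(dk^{-1/3})$, and every path covers weight at most $(\rho_k+O(k^{-4/3}))\,d$. The rows cover weight $d$.

Finally, apply Lemma 2.2 with $\epsilon=k^{-2}$. In the resulting CIM instance, for any choice of the round orders, RR-Greedy follows the corresponding path of the plan and never meets a tie. Its spread is therefore at most $(\rho_k+O(k^{-4/3}))\,\sigma(S^*)$. □
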